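# Identification and minimax estimation of the dispersion law in mean and variance joint models for bounded integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean and variance joint (MVJ) model of Liu & Yuan generates counts in $\{0,\dots,d\}$ from a conditional mean and a hidden dispersion variable whose law is left unspecified. We determine what the counts reveal about this law. In a model of any order, it enters only through $N_d\sim 6d^2/\pi^2$ truncated moments indexed by Farey fractions, and all of these are identified when the conditional mean varies enough. The model therefore has an exact finite-dimensional likelihood. A bounded dispersion density is then identified to within order $d^{-2}\log d$ in Wasserstein distance, although each observation involves rounding at scale $1/d$. For the first-order model and a density of Hölder smoothness $\beta>1$, we prove that the minimax mean integrated squared error from $T\ge d(\log d)^2$ observations is of order
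$$T^{-2\beta/(2\beta+1)}+(Td^4)^{-2\beta/(2\beta+5)}+d^{-2\beta-1}.$$
A two-step least squares estimator attains this rate with the mean parameters unknown. Its analysis rests on a wave equation satisfied by randomly rounded probabilities.

**Keywords:** Bounded integer-valued time series, Farey fractions, Minimax rate, Partial identification, Random rounding, Semiparametric model.

## 1 Introduction

Most models for time series with values in $\{0,\dots,d\}$ prescribe a parametric conditional distribution. Examples are the binomial autoregression of McKenzie (1985), the binomial ARCH model of Ristić et al. (2016) and the soft-clipping models of Weiß & Jahn (2022). Liu & Yuan (2024) took a semiparametric route. Their MVJ model builds each count from its conditional mean $\mu$ and an unobserved dispersion variable $r\in[0,1]$ with an arbitrary law $G$.

The construction uses the random rounding of Liu & Yuan (2013), which sends a real number $y$ to the integer $i$ with probability $(1-|y-i|)_+$. For $\mu\in[0,d)$, write
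$$m=\lfloor\mu\rfloor,\qquad u=\mu-m,\qquad n=d-1-m,\qquad H_{i,m}(r)=(1-|mr-i|)_+ .$$
Given $r$, round $mr$ and $nr$ independently to obtain integers $I$ and $J$. The count $D$ is drawn from the unique law on $\{m-I,\ m+1+J\}$ with mean $\mu$. Summing over the point that was not drawn gives the following formula.

**Proposition 1.1** (The conditional law). *We have $\mathbb P(D=z)=p_G(z|\mu):=\int k_\mu(z,r)\,G(dr)$, where, for $0\le i\le m$ and $0\le j\le n$,*
$$
\begin{aligned}
k_\mu(m-i,r)&=\sum_{j=0}^nH_{i,m}(r)H_{j,n}(r)\,\frac{j+1-u}{i+j+1},\\
k_\mu(m+1+j,r)&=\sum_{i=0}^mH_{i,m}(r)H_{j,n}(r)\,\frac{i+u}{i+j+1}.
\end{aligned}\tag{1.1}
$$

Liu & Yuan (2024) estimated $E(r)$ and $E(r^2)$, which determine the conditional variance. For model selection they used a Gaussian quasi-likelihood, because $G$ is unspecified. We ask how much of $G$ can be learned from the counts, and how fast. A single count shows $r$ only on a grid of mesh $1/m$ or $1/n$, so one might expect about $d$ identifiable parameters and a resolution of $1/d$. However, the grid changes as the conditional mean moves, and the different grids interlace. We show that they carry much more information than this expectation suggests.

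The closest earlier results concern binomial sampling. With $d$ trials, only $d$ moments of a mixing law are identified. Tian et al. (2017) and Vinayak et al. (2019) obtained the corresponding Wasserstein rates, and Lee et al. (2025) studied smooth mixing densities with unequal numbers of trials. Koskela et al. (2018) used a similar reduction to finitely many moments for $\Lambda$-coalescents. Rational approximation is also known to affect minimax rates in boxcar deconvolution (Johnstone & Raimondo, 2004). None of these works covers the kernel (1.1), and we know of no result on identifying or estimating $G$ beyond its first two moments.

Section 2 gives two structural properties of (1.1). Section 3 treats identification, the exact likelihood and the minimax rate. Section 4 applies the results to examples of Liu & Yuan (2024), and Section 5 discusses their limits. The longer proofs are in Section S1 of the Supplementary Material, included below.

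## 2 Farey splines and a wave equation

Throughout, $d\ge3$ and $\langle f,h\rangle=\int_0^1fh$.

### 2.1 The span of the conditional probabilities

Let $\mathcal S_m$ be the linear span of the functions $k_\mu(z,\cdot)$ on $[0,1]$, for $0\le z\le d$ and $\mu\in[m,m+1)$. Let $\mathbb F_q$ be the set of fractions in $[0,1)$ with denominator at most $q$.

**Proposition 2.1.** *Any two distinct values of $\mu$ in $[m,m+1)$ suffice to span $\mathcal S_m$. Moreover:*

1. *For $1\le m\le d-2$, $\mathcal S_m$ consists of all continuous piecewise quadratic functions with knots at the points $i/m$ and $j/n$.*
2. *For $m\in\{0,d-1\}$, $\mathcal S_m$ consists of all continuous piecewise linear functions with knots at the points $j/(d-1)$.*

*Consequently $\mathcal S_m=\mathcal S_{d-1-m}$, and $\mathcal S_0+\dots+\mathcal S_{d-1}$ has the basis*
$$1,\qquad (r-v)_+\quad(v\in\mathbb F_{d-1}),\qquad (r-v)_+^2\quad(v\in\mathbb F_{d-2}).\tag{2.1}$$

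Accordingly, define the *Farey vector* $\boldsymbol\vartheta(G)$ to have coordinates
$$\vartheta_1(v)=\int(r-v)_+\,G(dr),\quad v\in\mathbb F_{d-1},\qquad \vartheta_2(v)=\int(r-v)_+^2\,G(dr),\quad v\in\mathbb F_{d-2}.$$
The two variance parameters of Liu & Yuan (2024) are the coordinates at $v=0$. With $\varphi$ denoting Euler's function, the number of coordinates is
$$N_d=\varphi(d-1)+2\sum_{q=1}^{d-2}\varphi(q)\sim\frac{6d^2}{\pi^2}.$$

### 2.2 A wave equation

To recover a density below the scale of a single grid, we treat the mesh as a second variable.

**Proposition 2.2.** *Let $f$ be continuous on $[0,1]$, let $S''=f$, and put $\Phi(x,y)=S(x+y)-2S(x)+S(x-y)$ for $x\pm y\in[0,1]$. Then*
$$\langle H_{i,m},f\rangle=m\,\Phi(i/m,1/m)\quad(1\le i\le m-1),\qquad \Phi_{yy}-\Phi_{xx}=2f(x).\tag{2.2}$$

The first identity follows from two integrations by parts and is familiar from the discretization of stop-loss premiums (Gerber, 1982). The second holds because $S(x+y)$ and $S(x-y)$ solve the homogeneous wave equation.

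Thus random rounding samples a smooth surface at the points $(i/m,1/m)$, and a local differential operator turns that surface into the density.

## 3 The dispersion law of the MVJ($p_1,p_2$) model

In the MVJ($p_1,p_2$) model, $D_t$ has conditional law $p_G(\cdot|\mu_t)$ given the past, where
$$\mu_t=\mathrm{CL}_\sigma\Big(c+\sum_{i=1}^{p_1}\phi_iD_{t-i}+\sum_{j=1}^{p_2}\psi_j\mu_{t-j}\,\Big|\,d\Big).$$
The clipped-Laplace link is a 1-Lipschitz map from $\mathbb R$ into $(0,d)$. On $[0,d]$ it equals $\xi\mapsto s\xi+0.5d(1-s)$, with $s=0.5d/(0.5d+\sigma\log2)$ and $\sigma>0$. We write $\boldsymbol\theta$ for the mean parameters and take the initial values to be nonrandom. No stationarity assumption is needed.

### 3.1 Identification

Call a value $\mu$ *attainable* if $\mathbb P(\mu_t=\mu)>0$ for some $t\ge1$. We use the following condition.

**(V)** For each $m\in\{0,\dots,d-1\}$, at least one of the intervals $[m,m+1)$ and $[d-1-m,d-m)$ contains two attainable values.

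**Theorem 3.1.**

1. *If $\boldsymbol\vartheta(G)=\boldsymbol\vartheta(G')$, then $(\boldsymbol\theta,G)$ and $(\boldsymbol\theta,G')$ give the same law of $(D_t)_{t\ge1}$, for every $\boldsymbol\theta$.*
2. *If (V) holds under $(\boldsymbol\theta,G)$ and $(\boldsymbol\theta',G')$ gives the same law of $(D_t)_{t\ge1}$, then $\boldsymbol\vartheta(G')=\boldsymbol\vartheta(G)$.*
3. *The set $\mathcal V_d$ of all Farey vectors is compact and convex, with nonempty interior in $\mathbb R^{N_d}$. Each of its points comes from a law with at most $N_d+1$ atoms.*

The remaining ambiguity is small. Let $W_1(G,G')$ be the $L^1$ distance between the two distribution functions.

**Theorem 3.2.** *Fix $L\ge2$. The supremum of $W_1(G,G')$, over pairs with densities bounded by $L$ and equal Farey vectors, is of exact order $d^{-2}\log d$.*

**Remark 3.1.** These results depend on the use of random rounding. If $I$ and $J$ were binomial with parameters $(m,r)$ and $(n,r)$, every kernel would be a polynomial of degree at most $d-1$. At most $d-1$ parameters of $G$ could then be identified.

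### 3.2 The exact likelihood

Put $k=k_\mu(z,\cdot)$ and $[h](v)=h(v+)-h(v-)$, with the convention $h(0-)=0$. Expanding $k$ in the basis (2.1) gives
$$p_G(z|\mu)=k(0)+\sum_{v\in\mathbb F_{d-1}}[k'](v)\,\vartheta_1(v)+\frac12\sum_{v\in\mathbb F_{d-2}}[k''](v)\,\vartheta_2(v).\tag{3.1}$$
The exact log-likelihood $\sum_t\log p_G(D_t|\mu_t)$ is therefore an explicit function of $(\boldsymbol\theta,\boldsymbol\vartheta)$. For fixed $\boldsymbol\theta$, maximizing it over all laws $G$ amounts to maximizing a concave function over $\mathcal V_d$.

### 3.3 Least squares estimation and the minimax rate

Fix $\beta>1$, $L\ge2$ and $0<\delta<1/4$. We observe $D_0,\dots,D_T$ from the first-order model
$$\mu_t=\mu(D_{t-1}),\qquad \mu(z)=c_\star+\phi_\star z .$$
The unknown pair $(c_\star,\phi_\star)$ lies in
$$\Theta_\delta=\{(c_\star,\phi_\star):\ |\phi_\star|\ge\delta,\ \ \delta d\le \mu(z)\le(1-\delta)d\ \text{ for }0\le z\le d\}.$$
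When $d\ge\sigma\log(2)/\delta$, these are MVJ(1,0) models that stay in the linear part of the link. Negative slopes are allowed, and $|\phi_\star|\le1-2\delta$.

Put $\ell=\lceil\beta\rceil-1$. Let $\|f\|_{C^\beta}$ be the maximum of $\|f\|_\infty,\dots,\|f^{(\ell)}\|_\infty$ and the Hölder constant of $f^{(\ell)}$ with exponent $\beta-\ell$. We assume that $G$ has a density $g$ in
$$\mathcal G=\Big\{g:\ \int_0^1g=1,\ \ g\ge1/L,\ \ \|g\|_{C^\beta}\le L\Big\},$$
and write $p_g$ for $p_G$. From now on, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\beta,L,\delta)$, and $d\ge d_0(\beta,L,\delta)$.

The estimator uses two constants. The first is $\gamma>0$ such that all transition probabilities are at least $\gamma/d$, which exists by Lemma S1. The second is $L_1$ such that every $g\in\mathcal G$ has a 2-periodic extension with $C^\beta$ norm at most $L_1/3$. Set
$$K=\Big\lceil\min\big\{T^{1/(2\beta+1)},(Td^4)^{1/(2\beta+5)}\big\}\Big\rceil,\qquad i_0=\lceil d/K\rceil,\qquad n_T=\lfloor\gamma T/(4d)\rfloor.\tag{3.2}$$

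*Step 1.* With $T_1=\lfloor T/2\rfloor$, minimize $\sum_{t=1}^{T_1}(D_t-c_\star-\phi_\star D_{t-1})^2$ over $\Theta_\delta$, and let $\hat\mu(\cdot)$ be the fitted line. Let $\mathcal M$ be the set of integers $m$ such that $[m,m+1]$ lies between $\hat\mu(0)$ and $\hat\mu(d)$. For each $m\in\mathcal M$, choose a state $z_m$ with
$$\hat\mu(z_m)\in[m+\delta,m+1-\delta].$$
This is possible because $|\hat\phi_\star|\le1-2\delta$. Define the vector
$$\mathcal Rf=\big(\langle k_{\hat\mu(z_m)}(m-i,\cdot),f\rangle\big)_{m\in\mathcal M,\ i_0\le i\le m-1}.$$

*Step 2.* Take the first $n_T$ visits to $z_m$ at times $T_1<t<T$, and let $\hat p_{m,i}$ be the proportion followed by the count $m-i$. Let $V_K$ be the span of $\cos(\pi jr)$ and $\sin(\pi jr)$ for $0\le j\le2K$. With $|\cdot|$ the Euclidean norm, define
$$\hat g\in\arg\min\big\{|\hat p-\mathcal Rf|^2:\ f\in V_K,\ \|f\|_{C^\beta}\le L_1\big\}.\tag{3.3}$$
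If some $z_m$ has fewer than $n_T$ such visits, set $\hat g=1$.

The main deterministic fact behind the estimator is a stability inequality.

**Proposition 3.1.** *For every outcome of Step 1, every integer $i_0\ge1$, every $\rho\in(0,1]$ and every $f$ with $\|f\|_{C^\beta}\le2L_1$,*
$$\|f\|_2^2\lesssim\rho^{-4}|\mathcal Rf|^2+(\rho/d)^{2\beta}+(i_0/d)^{2\beta+1}.\tag{3.4}$$

**Theorem 3.3.** *For all $d\ge d_0$ and $T\ge d(\log d)^2$,*
$$\inf_{\tilde g}\ \sup_{\Theta_\delta\times\mathcal G}E\|\tilde g-g\|_2^2\ \asymp\ T^{-\frac{2\beta}{2\beta+1}}+(Td^4)^{-\frac{2\beta}{2\beta+5}}+d^{-2\beta-1},\tag{3.5}$$
*where the infimum is over all estimators. The estimator (3.3) attains this rate. The lower bound holds for each fixed and known $(c_\star,\phi_\star)\in\Theta_\delta$.*

**Remark 3.2.** The rate has three regimes.

- Up to $T=d^{2\beta+1}$, it is the same as if the $r_t$ were observed.
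- From there to $T=d^{2\beta+2+5/(2\beta)}$, the interlacing grids resolve features narrower than $1/d$, and the second term governs.
- For larger $T$, the error due to partial identification dominates.

**Remark 3.3.** Serial dependence is needed for the last two regimes. If $\phi_\star=0$, the kernels have a fixed set of knots, which cuts $[0,1]$ into at most $d$ intervals $U$. Placing the perturbation (S.7) on each interval gives two indistinguishable densities at squared distance of order $\sum_U|U|^{2\beta+1}\ge d^{-2\beta}$. With independent counts, the minimax risk therefore never falls below order $d^{-2\beta}$.

## 4 Applications to the examples of Liu & Yuan

### 4.1 The simulation design

Model $M_2$ in Setting (a) of Liu & Yuan (2024) has $d=15$, $\sigma=1$, $\boldsymbol\theta=(-0.2,0.4,0.4)$ and uniform $G$. Every count has positive conditional probability.

After a positive count, a long run of zeros makes $\mu_t$ converge to approximately $0.712$ through infinitely many values. One further count $z$ gives a mean near $0.712+0.366z$. The two counts $15,z$ give a mean near $2.723+0.366z$. Hence each interval $[m,m+1)$ with $m\le7$ contains two attainable values, and (V) holds. This design identifies exactly $N_{15}=122$ free parameters of $G$.

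### 4.2 The real data

Both of their data sets have $d=5$, so the exact likelihood involves $G$ through at most $N_5=10$ numbers. For the geyser data, their Table 7 estimates $E(r)$ by $0.0849$ and $E(r^2)$ by $0.2328$. No law on $[0,1]$ has these moments, since $r^2\le r$. Maximizing the likelihood based on (3.1) over $\mathcal V_d$ would enforce this constraint and all the others. We have not refitted the data.

## 5 Discussion

For fixed $d$, the MVJ model is finite-dimensional. Its dispersion parameters are truncated moments at Farey fractions, and their number grows quadratically in $d$. In the first-order model, Theorem 3.3 gives the accuracy with which a smooth dispersion density can be recovered, up to constants and jointly in $T$ and $d$.

The identification results cover every order and the nonlinear link. The minimax theorem covers only the first-order linear model, and its estimator needs $(\beta,L,\delta)$. The assumption $\beta>1$ is used only in the upper bound. Our argument resolves features down to width $d^{-3/2}$, whereas a typical Farey gap has width $d^{-2}$. Rougher densities would require the scales in between, and we leave that case open.

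## Supplementary Material

## S1 Proofs

### Proof of Proposition 2.1

Define
$$A_i=\sum_{j=0}^n\frac{H_{i,m}H_{j,n}}{i+j+1},\qquad B_j=\sum_{i=0}^m\frac{H_{i,m}H_{j,n}}{i+j+1}.$$
Each family of hat functions sums to one on $[0,1]$, so (1.1) becomes
$$k_\mu(m-i,\cdot)=H_{i,m}-(i+u)A_i,\qquad k_\mu(m+1+j,\cdot)=H_{j,n}-(j+1-u)B_j.\tag{S.1}$$
Any two values of $u$ therefore give the same span, namely that of all the $H_{i,m}$, $H_{j,n}$, $A_i$ and $B_j$. The hat functions span the continuous piecewise linear functions with the stated knots. If $mn=0$, the $A_i$ and $B_j$ are also of this form, which proves part 2.

Suppose $mn>0$. The $A_i$ and $B_j$ are continuous and piecewise quadratic. On the interval where $\lfloor mr\rfloor=i$ and $\lfloor nr\rfloor=j$, the second derivative of $\sum_ax_aA_a+\sum_by_bB_b$ is
$$2mn\left\{\frac{x_i+y_j}{(i+j+1)(i+j+2)}-\frac{x_{i+1}+y_{j+1}}{(i+j+2)(i+j+3)}\right\}.$$
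Moving from left to right, each interval involves a coefficient $x_{i+1}$ or $y_{j+1}$ that has not appeared before. We can therefore prescribe the second derivative freely on every interval. Two continuous piecewise quadratic functions with the same second derivatives differ by a continuous piecewise linear function. This proves part 1.

Finally, linear pieces occur with every denominator up to $d-1$, and quadratic pieces with every denominator up to $d-2$. Thus (2.1) spans the sum. Its elements are linearly independent, since the coefficients can be read from the value at zero and the jumps of the first two derivatives. ∎

### Proof of Theorem 3.1

Part 1 follows from (3.1) by induction on $t$.

For part 2, let $\mu$ be attainable and choose a history of positive probability on which $\mu_t=\mu$. The two models give the same conditional law of $D_t$ on this history. In particular they give the same conditional mean, so $p_G(\cdot|\mu)=p_{G'}(\cdot|\mu)$. By (V) and Proposition 2.1, $G$ and $G'$ give equal integrals to all the functions (2.1).

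For part 3, $\mathcal V_d$ is the convex hull of the compact curve formed by the Farey vectors of point masses. This curve lies in no affine hyperplane, because the functions (2.1) are linearly independent. Carathéodory's theorem bounds the number of atoms. ∎

### Proof of Theorem 3.2

Let $U$ range over the intervals between consecutive points of $\mathbb F_{d-1}\cup\{1\}$. Hall (1970) proved that $\sum_U|U|^2\sim12\pi^{-2}d^{-2}\log d$.

Let $F$ and $F'$ be the two distribution functions. Since $\vartheta_1(v)=\int_v^1(1-F)$, the difference $F-F'$ has integral zero on each $U$, and so vanishes somewhere in $U$. It is $L$-Lipschitz, whence $W_1\le L\sum_U|U|^2$.

Conversely, take one density equal to 1. On each $U$, let the other be 1 plus the cubic Legendre polynomial rescaled to $U$. This polynomial is bounded by one in absolute value and is orthogonal to quadratics. The Farey vectors therefore agree, and $W_1$ is a fixed positive multiple of $\sum_U|U|^2$. ∎

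### Three lemmas

**Lemma S1.** *Let $\mu\in[\delta d,(1-\delta)d]$, $g\in\mathcal G$ and $k=k_\mu(z,\cdot)$.*

*(a) We have $\int_0^1k\asymp1/d$. Hence $\gamma/d\le p_g(z|\mu)\lesssim1/d$ for a constant $\gamma>0$.*

*(b) The function $k$ has $O(1)$ knots. If $S\in C^2[0,1]$ and $kS'$ vanishes at 0 and 1, then $|\langle k,S''\rangle|\lesssim d\|S\|_\infty$.*

*(c) For $1\le i\le m$, we have $\big|k_\mu(m-i,\cdot)-\frac n{d-1}H_{i,m}\big|\le\frac2iH_{i,m}$.*

*(d) If $u\in[\delta,1-\delta]$, $\mu^*\in[\delta d,(1-\delta)d]$ and $1\le i\le m-1$, then*
$$|p_g(m-i|\mu^*)-p_g(m-i|\mu)|\lesssim\frac{|\mu^*-\mu|}{di}.$$

*Proof.* Note that $\delta d/2\le m,n<d$.

(a) Let $z=m-i$. The upper bound follows from $k\le H_{i,m}$. Since $E(J|r)=nr$ and $J\le nr+1$,
$$k(r)\ge H_{i,m}(r)\,\frac{nr}{i+nr+2}.$$
The set of $r\in[0,1]$ with $1/4\le|mr-i|\le3/4$ has length at least $1/(2m)$. On it, $H_{i,m}\ge1/4$ and $mr\ge(i+1)/8$, so $k\gtrsim1$. The case $z>m$ is symmetric.

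(b) The support of $k$ has length $O(1/d)$ and so contains $O(1)$ knots. Between knots, $k$ is a product of two affine functions with values in $[0,1]$ and slopes bounded by $d$. Thus $k'$ has supremum norm and total variation $O(d)$. Now integrate by parts twice.

(c) A nonzero term of (1.1) has $|mr-i|<1$ and $|nr-j|<1$, so $|mj-ni|<m+n=d-1$. Therefore
$$\left|\frac{j+1-u}{i+j+1}-\frac n{m+n}\right|=\frac{|mj-ni+m-u(m+n)|}{(m+n)(i+j+1)}\le\frac2i .$$

(d) Put $\eta=|\mu^*-\mu|$, $m^*=\lfloor\mu^*\rfloor$ and $z=m-i$. If $m^*=m$, use (S.1) and $A_i\le H_{i,m}/i$. Otherwise $\eta\ge\delta$. If also $i\le2\eta+2$, then $\eta/i\gtrsim1$ and (a) suffices.

In the remaining case, $|m^*-m|\le\eta+1<i/2$, so $i/2<m^*-z\le m^*-1$. By (c) and the Lipschitz continuity of $g$, the two probabilities equal $\Xi(m^*)$ and $\Xi(m)$ up to $O(1/(di))$, where
$$\Xi(y)=\frac{d-1-y}{(d-1)y}\,g(1-z/y).$$
Between $m$ and $m^*$ we have $|\Xi'|\lesssim d^{-2}$. The difference is thus $O\big((\eta+1)d^{-2}+(di)^{-1}\big)=O(\eta/(di))$. ∎

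The next lemma contains two standard consequences of polynomial approximation. Part (b) is a sampling inequality of the type studied by Narcowich et al. (2005).

**Lemma S2.** *(a) Let $\|f\|_{C^\beta}\le2L_1$, let $U\subset[0,1]$ be an interval, and let $U'\subset U$ have measure at least $|U|/2$. Then $\int_Uf^2\lesssim\int_{U'}f^2+|U|^{2\beta+1}$.*

*(b) There is an integer $M_0=M_0(\beta)$ with the following property. Divide a square $B$ of side $h$ into $M_0^2$ equal subsquares, and let a finite set $Z\subset B$ have at least $\nu>0$ points in each. Suppose that the derivatives of order $\ell+2$ of a function $\Phi$ have Hölder constant at most $b$ with exponent $\beta-\ell$. Then*
$$\sup_B|\Phi_{yy}-\Phi_{xx}|^2\lesssim h^{-4}\nu^{-1}\sum_Z\Phi^2+b^2h^{2\beta}.$$

*Proof.* (a) A Taylor polynomial $P$ of degree $\ell$ satisfies $|f-P|\lesssim|U|^\beta$ on $U$. On at least half of $U'$, $P^2$ is at most twice its average over $U'$. Remez's inequality bounds $\sup_U|P|$ by a constant times the supremum over any subset of measure at least $|U|/4$. Hence $\int_UP^2\lesssim\int_{U'}P^2$, and the claim follows.

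(b) Let $P$ be a Taylor polynomial of degree $\ell+2$. On $B$, the remainder is $O(bh^{\beta+2})$ and its second derivatives are $O(bh^\beta)$. By scaling and equivalence of norms, the derivatives of $P$ of order $j$ are $O(h^{-j}\sup_B|P|)$.

For large $M_0$, it follows that $|P|\ge\frac12\sup_B|P|$ throughout some subsquare. That subsquare contains a point of $Z$ at which $\Phi^2\le\nu^{-1}\sum_Z\Phi^2$. Thus $\sup_BP^2\lesssim\nu^{-1}\sum_Z\Phi^2+b^2h^{2\beta+4}$. The bound on the second derivatives of $P$ finishes the proof. ∎

**Lemma S3.** *For integers $0\le w<d$, let $\Lambda_w=\{(i-mw/d,\ m/d):i,m\in\mathbb Z\}$. There are numbers $\lambda_w>0$ with $\sum_w\lambda_w^{2\beta}\lesssim1$ such that every closed disc of radius $R\ge\lambda_w$ contains at least $dR^2/2$ points of $\Lambda_w$.*

*Proof.* By Dirichlet's approximation theorem, there are coprime integers $a,q$ with $0\le a\le q$, $1\le q\le\sqrt d$ and $|a-qw/d|\le d^{-1/2}$. The vector $\mathbf v=(a-qw/d,\,q/d)$ is primitive in $\Lambda_w$, and $|\mathbf v|^2\le2/d$.

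The lattice has covolume $1/d$, so $\mathbf v$ extends to a basis whose second vector has length at most $|\mathbf v|/2+1/(d|\mathbf v|)$. The resulting fundamental parallelogram has diameter at most $4/(d|\mathbf v|)\le\lambda_w/2$, where
$$\lambda_w=\frac8{q\max\{1,|w-ad/q|\}}.$$
Those of its translates that meet the concentric disc of radius $R/2$ lie in the given disc, and there are at least $d\pi R^2/4$ of them. Finally, grouping the indices $w$ by the pair $(a,q)$ gives
$$\sum_w\lambda_w^{2\beta}\lesssim\sum_{q\ge1}(q+1)q^{-2\beta},$$
which is finite because $\beta>1$. ∎

### Proof of Proposition 3.1

We may assume $\rho\le\delta/8$, since larger values follow at the cost of a constant. The set $\mathcal M$ consists of consecutive integers $m_-,\dots,m_+$ with $m_+-m_-\ge\delta d/2$. Hence $\mathcal Y=[d/m_+,d/m_-]$ lies in $[1,2/\delta]$ and has length at least $\delta/2$. We work on the windows $U_w=[w/d,(w+1)/d]$, and put
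$$Z_w=\{(m,i):\ m\in\mathcal M,\ w<di/m<w+1\}.$$
These sets are disjoint, and each has at most $d$ elements.

*Step 1: a resolution for each window.* The map $(x,y)\mapsto(x/y,1/y)$ is an involution that exchanges the point $(di/m-w,\,d/m)$ with the point $(i-mw/d,\,m/d)$ of $\Lambda_w$. It is bi-Lipschitz on $[0,1]\times[1,2/\delta]$. There is thus a constant $\tau>0$ such that the image of every open square of side $h/M_0$ in this rectangle contains a closed disc of radius $\tau h$.

By Lemma S3, if $h\ge\lambda_w/\tau$, every such square inside $[0,1]\times\mathcal Y$ contains at least $\tau^2dh^2/2$ of the points
$$(di/m-w,\ d/m),\qquad(m,i)\in Z_w.\tag{S.2}$$

Let $\varepsilon\in(0,1]$ be chosen later. Until then, implied constants do not depend on it. For $w\ge1$ put
$$\rho_w=\max\{\rho,\ \lambda_w/\tau,\ (\varepsilon w)^{-1/2}\}.$$
Call $w$ *good* if $\rho_w\le\delta/8$ and $2i_0/\delta\le w\le d-1-2/\delta$. For good $w$, every $(m,i)\in Z_w$ satisfies $i_0\le\delta w/2\le i\le m-1$.

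*Step 2: the wave equation on a good window.* Choose $h\in[\rho_w,2\rho_w]$ with $1/h$ an integer. Squares of side $h$ tile a rectangle $[0,1]\times\mathcal Y'$, where $\mathcal Y'\subset\mathcal Y$ has length at least $\delta/4$. With $\Phi$ as in Proposition 2.2, define on this rectangle
$$\Phi_w(x,y)=d^2\,\Phi\big((w+x)/d,\ y/d\big).$$
The restriction on $w$ keeps all arguments of $S$ in $[0,1]$.

By (2.2), $(\partial_y^2-\partial_x^2)\Phi_w=2f((w+x)/d)$, and $\Phi_w=d^2m^{-1}\langle H_{i,m},f\rangle$ at the points (S.2). Apply Lemma S2(b) to each square, using the points (S.2) in its interior, with $b\lesssim d^{-\beta}$ and $\nu=\tau^2dh^2/2$. Multiplying by $h^2$, summing over the squares and dividing by $d$ gives
$$\int_{U_w}f^2\lesssim\rho_w^{-4}\sum_{(m,i)\in Z_w}\langle H_{i,m},f\rangle^2+d^{-1}(\rho_w/d)^{2\beta}.\tag{S.3}$$

*Step 3: passing to the MVJ kernel.* Let $U_w^+$ be the neighbourhood of $U_w$ of radius $2/(\delta d)$. It contains the support of every $H_{i,m}$ in (S.3). Lemma S1(c) and the Cauchy–Schwarz inequality give
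$$\langle H_{i,m},f\rangle^2\lesssim(\mathcal Rf)_{m,i}^2+\frac1{w^2d}\int_{U_w^+}f^2 .$$
The sets $U_w^+$ have bounded overlap, and $\rho_w^{-4}\le\min\{\rho^{-4},\varepsilon^2w^2\}$. Let $\Omega$ be the union of the good windows. Summing (S.3), and using Lemma S3 and $\sum_{w\ge1}w^{-\beta}<\infty$, we obtain
$$\int_\Omega f^2\lesssim\rho^{-4}|\mathcal Rf|^2+\varepsilon^2\|f\|_2^2+(\rho/d)^{2\beta}+\varepsilon^{-\beta}d^{-2\beta-1}.\tag{S.4}$$

*Step 4: the other windows.* By Lemma S3, only $O(1)$ indices have $\lambda_w/\tau>\delta/8$. The indices that are not good therefore consist of $O(i_0/\varepsilon)$ initial ones and $O(1)$ others. Choose $h_0\asymp i_0/(\varepsilon d)$ so that their windows have total length at most $h_0/2$.

If $h_0\le1$, partition $[0,1]$ into intervals with lengths between $h_0$ and $2h_0$. Each has at least half its length in $\Omega$, and all but $O(1)$ of them lie entirely in $\Omega$. Lemma S2(a) yields
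$$\|f\|_2^2\lesssim\int_\Omega f^2+h_0^{2\beta+1}.$$
If $h_0>1$, this bound holds because $f$ is bounded.

Combine it with (S.4), and fix $\varepsilon$ so small that the term in $\varepsilon^2\|f\|_2^2$ can be absorbed on the left. This proves (3.4). ∎

### Proof of Theorem 3.3: the upper bound

*Step 1: the fitted mean.* Put $\mathbf x_t=(1,D_{t-1}/d)^{\mathsf T}$ and $\mathbf b=((\hat c_\star-c_\star)/d,\ \hat\phi_\star-\phi_\star)^{\mathsf T}$. The least squares property gives
$$\mathbf b^{\mathsf T}\hat\Sigma\,\mathbf b\le2\,\mathbf b^{\mathsf T}\boldsymbol\xi,\qquad \hat\Sigma=\frac1{T_1}\sum_{t=1}^{T_1}\mathbf x_t\mathbf x_t^{\mathsf T},\qquad \boldsymbol\xi=\frac1{T_1}\sum_{t=1}^{T_1}\mathbf x_t\frac{D_t-\mu_t}d .$$
The vector $\boldsymbol\xi$ is an average of bounded martingale differences, so $E|\boldsymbol\xi|^2\lesssim1/T$.

For $t\ge2$, Lemma S1(a) bounds the smallest eigenvalue of $E(\mathbf x_t\mathbf x_t^{\mathsf T}|D_0,\dots,D_{t-2})$ below by a positive constant. The deviations from these conditional means are again bounded martingale differences. By Chebyshev's inequality, $\lambda_{\min}(\hat\Sigma)\gtrsim1$ outside an event of probability $O(1/T)$. Since $\mathbf b$ is bounded, $E|\mathbf b|^2\lesssim1/T$. Thus
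$$E\eta^2\lesssim d^2/T,\qquad\text{where }\eta=\max_{0\le z\le d}|\hat\mu(z)-\mu(z)|.\tag{S.5}$$

*Step 2: the empirical frequencies.* Condition on $D_0,\dots,D_{T_1}$, which fixes $\mathcal R$. The number of available visits to $z_m$ stochastically dominates a binomial variable with parameters $T-T_1-1$ and $\gamma/d$. By Chernoff's bound, the probability that some $z_m$ has fewer than $n_T$ visits is at most $d\exp\{-T/(Cd)\}$ for a constant $C$. This is $O(d^{-2\beta-1})$, because $T\ge d(\log d)^2$.

The loss is bounded, so we may continue the chain beyond time $T$ and analyse (3.3) with all $n_T$ visits available. By the strong Markov property, the counts following these visits are independent, with laws $p_g(\cdot|\mu(z_m))$. Write
$$\hat p=\mathcal Rg+\mathbf a+\mathbf e,\qquad a_{m,i}=p_g(m-i|\mu(z_m))-p_g(m-i|\hat\mu(z_m)).$$

The vector $\mathbf e$ has conditional mean zero. Its covariance matrix has independent multinomial blocks, so by Lemma S1(a) its operator norm is $O(1/(dn_T))=O(1/T)$. Let $\Pi$ be the orthogonal projection onto $\mathcal RV_K$, which has rank at most $4K+1$. Then $E|\Pi\mathbf e|^2\lesssim K/T$. By Lemma S1(d) and (S.5),
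$$E|\mathbf a|^2\lesssim d\sum_{i\ge i_0}\frac{E\eta^2}{d^2i^2}\lesssim\frac d{Ti_0}\le\frac KT .$$

*Step 3: approximation.* Let $g_K\in V_K$ be the de la Vallée Poussin mean of the periodic extension of $g$. We use three classical facts (see DeVore & Lorentz, 1993):

- This mean is a convolution with a kernel of $L^1$ norm at most 3, and it preserves the frequencies $|j|\le K$.
- A periodic function with bounded $C^\beta$ norm is uniformly within $O(K^{-\beta})$ of a trigonometric polynomial of degree $K$ (Jackson's theorem).
- If a periodic function has no frequencies $|j|\le K$, its mean-zero antiderivative has supremum norm at most $O(1/K)$ times its own (Bohr's inequality).

It follows that $\|g_K\|_{C^\beta}\le L_1$ and $\|g-g_K\|_\infty\lesssim K^{-\beta}$. Also $g-g_K=S''$ with $\|S\|_\infty\lesssim K^{-\beta-2}$.

The kernels in $\mathcal R$ vanish at 0 and 1, and there are at most $d^2$ of them. Put $\rho=\min\{1,d/K\}$. Lemma S1(a) and (b) give
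$$|\mathcal R(g-g_K)|^2\lesssim d^2\min\{d^{-1}K^{-\beta},\ dK^{-\beta-2}\}^2=\rho^4K^{-2\beta}.$$

*Step 4: conclusion.* The function $g_K$ is feasible in (3.3), so
$$|\mathcal R(\hat g-g_K)|\le2|\Pi(\hat p-\mathcal Rg_K)|\le2\big\{|\Pi\mathbf e|+|\mathbf a|+|\mathcal R(g-g_K)|\big\}.$$
Apply Proposition 3.1 to $f=\hat g-g_K$. Since $\rho/d\le1/K$ and $i_0/d\le1/K+1/d$,
$$E\|\hat g-g\|_2^2\lesssim\max\Big\{\frac KT,\ \frac{K^5}{Td^4}\Big\}+K^{-2\beta}+d^{-2\beta-1}.\tag{S.6}$$
By (3.2), the maximum is $O(K^{-2\beta})$, and $K^{-2\beta}$ has the order of the sum of the first two terms in (3.5). ∎

### Proof of Theorem 3.3: the lower bound

Fix $(c_\star,\phi_\star)\in\Theta_\delta$ and a nonzero smooth function $\zeta$ with compact support in $(0,1)$. For an interval $U=[x,x+h]\subset[0,1]$, put
$$f_U(r)=\varepsilon h^\beta\zeta'''\big((r-x)/h\big).\tag{S.7}$$
This function is orthogonal to quadratics, and $\|f_U\|_2^2\asymp\varepsilon^2h^{2\beta+1}$. For a small constant $\varepsilon$, every sum $1+\sum\pm f_U$ over intervals with disjoint interiors belongs to $\mathcal G$.

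*The third term.* The interval $U=[0,1/(d-1)]$ has no point of $\mathbb F_{d-1}$ in its interior. The densities $1+f_U$ and $1-f_U$ therefore have the same Farey vector. By Theorem 3.1 they give the same law of the data, so the minimax risk is at least $\|f_U\|_2^2\gtrsim d^{-2\beta-1}$.

*The first two terms.* Take $K$ from (3.2), and let $f_j=f_{[(j-1)/K,\,j/K]}$. Consider the densities $g_\omega=1+\sum_{j=1}^K\omega_jf_j$ for $\omega\in\{-1,1\}^K$. For a state $y$, put
$$Q_j(y)=\sum_{z=0}^d\langle k_{\mu(y)}(z,\cdot),f_j\rangle^2 .$$
The Cauchy–Schwarz inequality, Lemma S1(a) and $\sum_zk_\mu(z,\cdot)=1$ give
$$Q_j(y)\lesssim d^{-1}\|f_j\|_2^2\lesssim\varepsilon^2d^{-1}K^{-2\beta-1}.\tag{S.8}$$

There is also a second bound. An inner product in $Q_j(y)$ vanishes unless the kernel has a knot in $((j-1)/K,\,j/K)$. For fixed $(y,z)$, this occurs for $O(1)$ values of $j$. Each such inner product is $O(\varepsilon dK^{-\beta-2})$ by Lemma S1(b). Hence
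$$\sum_{j=1}^KQ_j(y)\lesssim\varepsilon^2d^3K^{-2\beta-4}.\tag{S.9}$$

Let $\mathrm{KL}_j$ be the largest Kullback–Leibler divergence between the laws of the data under two sign vectors that differ only in coordinate $j$. The divergence between their transition laws from $y$ is at most the chi-squared divergence, which is $O(dQ_j(y))$ by Lemma S1(a). Moreover, $\mathbb P(D_t=y)\lesssim1/d$ for $t\ge1$. The chain rule, with (S.8) for the first transition, gives
$$\mathrm{KL}_j\lesssim\varepsilon^2+T\sum_{y=0}^dQ_j(y).$$
By (S.8), (S.9) and (3.2),
$$\frac1K\sum_{j=1}^K\mathrm{KL}_j\lesssim\varepsilon^2\Big(1+\min\big\{TK^{-2\beta-1},\ Td^4K^{-2\beta-5}\big\}\Big)\le2\varepsilon^2 .$$
Fix $\varepsilon$ so that this average is at most $1/2$.

Assouad's reduction to one test per coordinate (Tsybakov, 2009, Chapter 2) and Pinsker's inequality show that every estimator satisfies
$$\max_\omega E_\omega\|\tilde g-g_\omega\|_2^2\ge\frac12\sum_{j=1}^K\|f_j\|_2^2\Big(1-\sqrt{\mathrm{KL}_j/2}\Big).$$
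By Jensen's inequality, the right side is at least $K\|f_1\|_2^2/4\gtrsim K^{-2\beta}$. Together with the bound for the third term, this proves (3.5). ∎
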